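# Geodesic averages and the minimax risk in backward problems for parabolic equations

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* 62G05, 35R30, 35K10, 58J35.

*Key words and phrases:* backward parabolic equation, minimax estimator, conditional stability, geodesic flow.

## Abstract

The initial condition of a linear parabolic equation on a closed manifold of dimension at least two is estimated from later observations in small white Gaussian noise. The coefficients are smooth and known, and they may depend on space and time. For every principal part and every drift we find the exact asymptotics of the minimax risk over a Sobolev ball, in the worst case over an arbitrarily small $C^\infty$ neighbourhood of the potential. The constant is determined by the largest average, along geodesics, of the rate at which the diffusivity grows. For a residual set of potentials it equals the upper limit of the normalized risk of the individual equation. The same averages give the best Hölder exponent of backward stability that is valid for all smooth potentials.

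## 1 Introduction

The past of a diffusion process is determined by its present, but very unstably. The statistical approach measures this instability by the minimax risk, and so allows one to ask which features of an equation govern the loss of information.

Golubev & Khasminskii (1999) answered this question for the heat equation on a circle. If the solution is observed at time $T$ in white noise of level $\varepsilon$, the minimax risk over a Sobolev ball of smoothness $\beta$ and squared radius $L$ is

$$(1+o(1))\,L\left(\frac{T}{\log(1/\varepsilon)}\right)^{\beta}.\tag{1}$$

They also studied higher order terms. For adaptive and Bayesian developments see Cavalier, Golubev, Lepski & Tsybakov (2004) and Knapik, van der Vaart & van Zanten (2013). These works use a basis in which the problem is diagonal.

When the diffusivity depends on both space and time, the elliptic operators at different times need not commute, and separation of variables is not available. The classical theory of Lions & Malgrange (1960), Agmon & Nirenberg (1967) and Bardos & Tartar (1973) gives uniqueness and conditional stability. See also Del Santo & Prizzi (2009), Hào & Duc (2011) and, for a statistical application, Nickl & Titi (2024). These estimates are based on norms of the coefficients and of their variation in time. They give the order of the risk. To our knowledge they identify neither the best constant nor the best Hölder exponent for a general principal part.

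We determine both, for smooth equations on a closed manifold. The time $T$ in (1) is replaced by an effective time $\tau(T)$, defined in (4) through the geodesic flows of the principal part. More precisely:

i) for every smooth drift and potential, a linear estimator has risk at most (1) with $\tau(T)$ in place of $T$;

ii) for every smooth drift, this bound is attained in the worst case over any small $C^\infty$ neighbourhood of any potential, and it is attained along a sequence $\varepsilon\to0$ for each potential in a residual set.

No assumption on the geodesic flow is needed. One consequence is that an arbitrarily small, smooth and known potential can increase the upper limit of the normalized risk by a large factor. For hyperbolic surfaces, the effective time is expressed through Thurston's metric on Teichmüller space.

The upper bound combines the Dirichlet quotient of Agmon and Nirenberg with pseudodifferential averaging along geodesics, a device used by Sjöstrand (2000) for damped waves. Here the averaging equation has second order along the flow.

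The lower bound uses Gaussian beams (Ralston, 1982). The idea of absorbing the error of an approximate solution into a potential comes from counterexamples to unique continuation, such as those of Alinhac (1983) and Meshkov (1992). Rowan (2025) constructs rapidly decaying solutions on flat tori by choosing the drift. Two further points are needed here. Beams along a maximizing geodesic turn out to decay like a Gaussian *along* the geodesic, so the geodesic need not be closed or stable. Also, a randomization followed by a damped correction permits division by a real solution in spite of its zeros.

### 1.1 Estimation of initial conditions

Let $M$ be a smooth compact connected manifold without boundary, of dimension $d\ge2$, and let $Q=[0,T_1]\times M$. Consider

$$\partial_tu=\Delta_tu+b\cdot\nabla u+cu,\qquad u(0)=\theta.\tag{2}$$

Here $\Delta_t$ is the Laplacian of a Riemannian metric $g(t)$, and $b\cdot\nabla$ is a vector field. The coefficients $g,b,c$ are real and smooth on $Q$. Every real scalar linear homogeneous second order parabolic equation with smooth coefficients has this form. We fix $g$ and $b$ throughout.

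Let $\|\cdot\|$ be the $L^2$ norm for the volume of $g(0)$. Let $e_j$ be an orthonormal basis with $-\Delta_0e_j=a_je_j$. For $\beta,L>0$ put

$$\|\theta\|_\beta^2=\sum_ja_j^\beta\langle\theta,e_j\rangle^2,\qquad \mathcal W_2^\beta(L)=\{\theta:\|\theta\|_\beta^2\le L\}.$$

We observe $Y=\mathcal O\theta+\varepsilon\dot W$, where $\dot W$ is white Gaussian noise, in either of the two models of Golubev and Khasminskii. In both, $T>0$.

**Model a.** $T_1=T$ and $\mathcal O\theta=u(T)\in L^2(M)$.

**Model b.** $T_1>T$ and $\mathcal O\theta$ is the restriction of $u$ to the strip, regarded as an element of $L^2([T,T_1]\times M)$.

The minimax risk is

$$r_\varepsilon(c)=\inf_{\hat\theta}\sup_{\theta\in\mathcal W_2^\beta(L)}\mathbf E_\theta\|\hat\theta-\theta\|^2 .$$

Estimators may depend on all the coefficients, including $c$.

The energy inequality gives $\|u(t)\|\le C\|u(s)\|$ for $s\le t$. Therefore

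$$\|\mathcal O\theta\|\le C\|u(T)\|,\qquad \|u(T')\|\le C_{T'}\|\mathcal O\theta\|,\tag{3}$$

where $T'=T$ in Model a, and $T'\in(T,T_1]$ is arbitrary in Model b. These constants depend on $c$ only through a bound for $\sup|c|$.

### 1.2 The effective time

Let $p_t(x,\xi)=|\xi|_{g(t)}^2$ be the principal symbol of $-\Delta_t$. For fixed $t$, let $\Phi_t^s$ be the unit speed geodesic flow on $\{p_t=1\}$, and let $\mathcal M_t$ be the set of its invariant probability measures. Define

$$q_t=\frac{\partial_tp_t}{p_t},\qquad m(t)=\max_{\mu\in\mathcal M_t}\int q_t\,d\mu,\qquad \tau(t)=\int_0^t\exp\left(\int_0^sm(s')\,ds'\right)ds.\tag{4}$$

If $t_j\to t$, weak limits of measures in $\mathcal M_{t_j}$ belong to $\mathcal M_t$. So the maximum is attained, and $m$ is bounded and upper semicontinuous. For a metric independent of time, $\tau(t)=t$.

## 2 Linear estimation

In this section all constants are uniform over $\sup|c|\le C_0$.

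### 2.1 The Dirichlet quotient in an averaged norm

We use the classical pseudodifferential calculus (Hörmander, 1985, Chapter 18). A commutator of operators with principal symbols $p$ and $a$ has principal symbol $-iH_pa$, where $H_p$ is the Hamilton field. By Gårding's inequality, a symmetric second order operator with strictly negative principal symbol is bounded above, uniformly over compact families.

**Proposition 1.** *Let $\nu$ be continuous, with $\nu>m$ on $[0,T_1]$. There is a constant $C$ with the following property. For every solution of (2) with $\theta\ne0$ there is a differentiable function $N$ on $(0,T_1]$, bounded below, such that*

$$N'\le\nu N+C,\qquad \left|\log\frac{\|u(t)\|}{\|\theta\|}+\int_0^tN(s)\,ds\right|\le C.\tag{5}$$

*Proof.* Put $\mathcal A=-\Delta_t-b\cdot\nabla$. Its skew-symmetric part has order one, with principal symbol $ik$, where $k$ is real. On $\{p_t=1\}$ we have $H_p=2X$, where $X$ generates $\Phi_t^s$. Hence $f=q_t-H_pk$ has the same integral as $q_t$ against each invariant measure.

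For sufficiently large $R$,

$$f_R:=\frac1{2R}\int_{-R}^Rf\circ\Phi_t^s\,ds<\nu(t)\quad\text{on }\{p_t=1\},\quad 0\le t\le T_1.\tag{6}$$

Otherwise, a weak limit of normalized measures on longer and longer orbit segments would give some $t$ and $\mu\in\mathcal M_t$ with $\int q_t\,d\mu\ge\nu(t)>m(t)$.

Fix such an $R$ and set

$$\psi=-\frac1{16R}\int_{-R}^R(R-|s|)^2f\circ\Phi_t^s\,ds.$$

Two integrations by parts give $4X^2\psi=f-f_R$. Extend $\psi$ homogeneously with degree zero in $\xi$.

Choose a smooth family $\Gamma(t)$ of invertible operators of order zero with principal symbol $e^\psi$. For example, take $\Gamma=\Gamma_1^*\Gamma_1+c_1$, where $c_1=\frac12\min e^\psi$ and $\Gamma_1$ has principal symbol $(e^\psi-c_1)^{1/2}$. On complex $L^2$, write

$$\Gamma\mathcal A\Gamma^{-1}=A+K,$$

with $A$ symmetric and $K$ skew-symmetric. The operator $[\Gamma,\mathcal A]\Gamma^{-1}$ has principal symbol $iH_p\psi$. So $A$ and $K$ have principal symbols $p_t$ and $i(k+H_p\psi)$. The principal symbol of $A'-[A,K]$ is then

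$$\partial_tp_t-H_pk-H_p^2\psi=f_R\,p_t.$$

By (6) and Gårding's inequality,

$$A'-[A,K]\le\nu A+C.\tag{7}$$

The function $w=\Gamma u$ is smooth for $t>0$ and satisfies $w'+Aw+Kw=h$, where $\|h\|\le C\|w\|$. As long as $w\neq0$, put $N=\langle Aw,w\rangle/\|w\|^2$. Differentiation gives $|(\log\|w\|)'+N|\le C$ and

$$N'\|w\|^2=\langle(A'-[A,K])w,w\rangle-2\|(A-N)w\|^2+2\operatorname{Re}\langle(A-N)w,h\rangle.$$

The last two terms together are at most $\|h\|^2/2$. With (7) this yields $N'\le\nu N+C$. In particular, $N$ stays bounded after any positive time, so $w$ never vanishes. Since $A$ is bounded below and $\|w\|$ is comparable with $\|u\|$, the proposition follows. ∎

Write

$$\kappa(t)^2=\exp\int_0^t\nu,\qquad \tau_\nu(t)=\int_0^t\kappa^2.\tag{8}$$

The first inequality in (5) gives $(N/\kappa^2)'\le C$. A bounded upper semicontinuous function is a decreasing limit of continuous functions. Hence $\nu>m$ can be chosen so that $\tau_\nu$ is uniformly as close to $\tau$ as we wish.

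### 2.2 An upper bound for the minimax risk

Let $\Pi_\Lambda$ be the orthogonal projection onto the span of the $e_j$ with $a_j\le\Lambda$.

**Proposition 2.** *Let $0<\delta<1/2$ and $\Lambda=\log(1/\varepsilon)/(\tau(T)+2\delta)$. For small $\varepsilon$ there is a linear estimator, independent of $\beta$ and $L$, such that for all $\theta\in L^2$*

$$\mathbf E_\theta\|\hat\theta-\theta\|^2\le(1+4\delta^2)\|\theta-\Pi_\Lambda\theta\|^2+C\Lambda^{d/2}e^{-2\delta\Lambda}.\tag{9}$$

*Proof.* We first show that for large $\Lambda$ and all $\theta$,

$$\|\Pi_\Lambda\theta\|^2\le\delta^2\|\theta\|^2+e^{2(\tau(T)+\delta)\Lambda}\|\mathcal O\theta\|^2.\tag{10}$$

We may assume that $\|\theta\|=1$ and $\|\Pi_\Lambda\theta\|>\delta$. Choose $\nu>m$, and $T'$ as in (3), so that $\tau_\nu(T')<\tau(T)+\delta/2$.

Taking adjoints and using elliptic regularity gives

$$\|\Pi_\Lambda(\Delta_t-\Delta_0+b\cdot\nabla+c)\|_{L^2\to L^2}\le C(t\Lambda+\sqrt\Lambda).$$

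For fixed $R$, Duhamel's formula therefore yields $\|u(R/\Lambda)\|\ge\delta e^{-R}-o(1)$ as $\Lambda\to\infty$. By (5), for large $\Lambda$,

$$\int_0^{R/\Lambda}N\le R+C_\delta,$$

where $C_\delta$ does not depend on $R$. Thus $N(s)\le(1+C_\delta/R)\Lambda$ for some $s\in(0,R/\Lambda]$. Using $(N/\kappa^2)'\le C$ from this time on, we obtain

$$-\log\|u(T')\|\le(1+C_\delta/R+o(1))\,\Lambda\,\tau_\nu(T').$$

For $R$ large, this and (3) prove (10).

By (10), the map $(\delta\theta,e^{(\tau(T)+\delta)\Lambda}\mathcal O\theta)\mapsto\Pi_\Lambda\theta$ is a contraction on a subspace of a Hilbert direct sum. Extend it to the whole sum. This gives operators $R_1,R_2$, with values in the range of $\Pi_\Lambda$, such that

$$\Pi_\Lambda=\delta R_1+R_2\mathcal O,\qquad\|R_1\|\le1,\qquad\|R_2\|\le e^{(\tau(T)+\delta)\Lambda}.$$

Let $J$ be the inverse of $I-\delta R_1$ on this range. Then $\|J\|\le2$. The estimator $\hat\theta=JR_2Y$ has mean

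$$\Pi_\Lambda\theta-\delta JR_1(\theta-\Pi_\Lambda\theta).$$

By orthogonality, its squared bias is at most the first term of (9). Its variance is at most $4\varepsilon^2\|R_2\|^2\operatorname{rank}\Pi_\Lambda$, and the rank is $O(\Lambda^{d/2})$. ∎

## 3 Rapidly decaying solutions

Fix $c_0\in C^\infty(Q)$ and $\eta>0$. Extend the coefficients smoothly to a slightly longer time interval. For a large parameter $\lambda$, put

$$S=(\log\lambda)^{3/5},\qquad \ell=\exp\{-(\log\lambda)^{4/5}\}.$$

For every $C>0$, the quantities $e^{CS}$ and $\ell^{-C}$ are $\lambda^{o(1)}$, and $e^{CS}\ell\to0$. Moreover, $e^{-S^2/C}$ decreases faster than every power of $\lambda$.

In this section $\nu$ denotes the mollification of $m-2\eta$ by a nonnegative kernel supported in $[-\ell,\ell]$, obtained by rescaling a fixed one. Here $m$ is extended by its endpoint values. Define $\kappa$ by (8). Then $\nu$ is bounded, each of its derivatives is bounded by $\lambda^{o(1)}$, and

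$$\int_0^t\nu=\int_0^tm-2\eta t+o(1).\tag{11}$$

Set

$$\mathcal P=\partial_t-\Delta_t-b\cdot\nabla-c_0-\lambda^2\kappa^2.$$

If $\mathcal Pv=Vv$, then $u=\exp(-\lambda^2\int_0^t\kappa^2)\,v$ solves (2) with $c=c_0+V$.

We call a family of smooth functions *moderate* if each of its $C^k$ norms is bounded by some power of $\lambda$. We call it *negligible* if each such norm is $O(\lambda^{-j})$ for all $j$. All bounds are uniform in auxiliary points, geodesics and parameters. By interpolation, a moderate family on $Q$ is negligible as soon as its $L^2$ norm is $O(\lambda^{-j})$ for all $j$.

Fix a smooth even function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$.

### 3.1 Gaussian beams

Let $\gamma$ be a unit speed geodesic of $g(t_0)$, and let $q(s)$ be the value of $q_{t_0}$ along it. Put

$$D(s)=\int_0^s(s-s')\,(q(s')-\nu(t_0))\,ds'.$$

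We say that $(t_0,x)\in Q$ is *good* if some such geodesic with $\gamma(0)=x$ satisfies $D(s)\ge\eta s^2/4$ for $|s|\le S$. Distances and measure in $Q$ refer to $dt^2+g(0)$.

**Lemma 1.** *For large $\lambda$ and every $t\in[0,T_1]$ there is $x_t\in M$ such that all points of $Q$ within distance $\lambda^{-1/8}$ of $(t,x_t)$ are good.*

*Proof.* Since $\nu(t)$ is an average, there is $t_*\in[0,T_1]$ with $|t_*-t|\le\ell$ and $\nu(t)\le m(t_*)-2\eta$. The maximum defining $m(t_*)$ is attained at an ergodic measure. By Birkhoff's theorem, there is a geodesic of $g(t_*)$ along which the averages of $q$ tend to $m(t_*)$ in both directions.

A second primitive of $q-m(t_*)+\eta$ along this geodesic tends to $+\infty$ in both directions. Move the origin to a point where it is minimal, and call that point $x_t$. Then, for all real $s$,

$$\int_0^s(s-s')(q(s')-m(t_*)+\eta)\,ds'\ge0,$$

and hence

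$$\int_0^s(s-s')(q(s')-\nu(t))\,ds'\ge\frac{\eta s^2}2.$$

Changing the time and the initial data of the geodesic by $O(\ell+\lambda^{-1/8})$ changes $q$ on $[-S,S]$ by at most $Ce^{CS}(\ell+\lambda^{-1/8})=o(1)$. Also, $\nu$ varies by $o(1)$ over times of length $\lambda^{-1/8}$. The lemma follows. ∎

For arbitrary $t_0$ and $\gamma$, introduce Fermi coordinates

$$\Psi(s,y)=\exp_{\gamma(s)}\sum_{i=1}^{d-1} y_in_i(s),$$

where the $n_i$ form a parallel orthonormal frame normal to $\gamma$. There is a uniform $r_0>0$ such that $\Psi$ is a local diffeomorphism for $|y|<r_0$, and distinct preimages of a point have $s$-coordinates at least $r_0$ apart. In these coordinates, $g,b,c_0$ have uniformly bounded derivatives.

Write $\sigma=t-t_0$ and $\kappa_0=\kappa(t_0)$. Let $b^s$ be the component of $b(t_0)$ along $\dot\gamma$. For $0\le\omega\le\log\lambda$ define

$$\varphi=\kappa(t)s-\kappa_0\sigma\left(2\omega+\frac12\int_0^sq\right),\qquad E(s)=\exp\left(-\omega s-\frac{D(s)}4-\frac12\int_0^sb^s\right).\tag{12}$$

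Let $\mathcal S$ be the class of families $U(s,Z)$, with $|s|\le S$ and $Z=(Z_0,Z')\in\mathbb R\times\mathbb R^{d-1}$, such that every derivative of $U$, multiplied by any monomial in $Z$, is bounded by $\lambda^{o(1)}$.

**Lemma 2.** *There is $U=U_0+\lambda^{-1/2}U_1$, where $U_0,U_1\in\mathcal S$, $U_0$ is independent of $\omega$ and $U_0(0,0)=1$, with the following property. For*

$$a=e^{i\lambda\varphi}E(s)\,U\big(s,\sqrt\lambda(\sigma,y)\big)\,\chi_0\big(\lambda^{1/3}|(\sigma,y)|\big),\tag{13}$$

*the function $E^{-1}\mathcal Pa$ is negligible on $|s|\le S$.*

*Proof.* For any amplitude $B$,

$$\begin{aligned}e^{-i\lambda\varphi}\mathcal P(e^{i\lambda\varphi}B)={}&\lambda^2(|d\varphi|_t^2-\kappa^2)B+i\lambda(\varphi_t-\Delta_t\varphi-b\cdot\nabla\varphi)B\\&-2i\lambda\langle d\varphi,dB\rangle_t+(\partial_t-\Delta_t-b\cdot\nabla-c_0)B.\end{aligned}\tag{14}$$

On the axis $\sigma=0,\ y=0$, the metric is Euclidean and its first spatial derivatives vanish. In particular, $g^{ss}=1+\sigma q(s)+O(\sigma^2+|y|^2)$. Therefore

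$$|d\varphi|_t^2-\kappa^2=g^{ss}\,(\kappa-\kappa_0\sigma q/2)^2-\kappa^2$$

has no constant or linear term in $(\sigma,y)$. Its quadratic term $W(s,\cdot)$ is real. It involves $\kappa$ only through $\kappa_0$ and $\kappa'(t_0)$, so its coefficients and their derivatives in $s$ are bounded.

On the axis we also have $\Delta_t\varphi=0$ and, by (12),

$$\varphi_t-b\cdot\nabla\varphi=2\kappa_0E'/E.$$

Now take $B=EU$ with $Z=\sqrt\lambda(\sigma,y)$. Taylor's formula turns (14) into

$$\lambda E\,(\mathcal P_0+\lambda^{-1/2}\mathcal R)U,$$

where

$$\mathcal P_0=-2i\kappa_0\partial_s+H(s),\qquad H(s)=-\Delta_{Z'}-iZ_0\,e(s)\cdot\nabla_{Z'}+W(s,Z),$$

and $e_i(s)=2\kappa_0\partial_tg^{sy_i}(t_0,s,0)$.

The remainder $\mathcal R$ is a differential operator in $(s,Z)$. Its coefficients are sums of polynomials in $Z$ multiplied by functions of $(s,\sigma,y)$ whose derivatives are all bounded by $\lambda^{o(1)}$. Multiply $\mathcal R$ by a fixed cutoff in $(\sigma,y)$ that equals one near the axis. Then it maps $\mathcal S$ into itself.

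The operator $H(s)$ is the Weyl quantization of a real quadratic form with bounded coefficients, and it does not depend on $\omega$. The propagator of $\mathcal P_0$ is unitary and transforms $Z$ and $-i\nabla_Z$ by the corresponding linear Hamiltonian flow (Folland, 1989, Chapter 4). This flow has norm at most $e^{CS}=\lambda^{o(1)}$.

It follows that the solution of $\mathcal P_0U_0=0$ with $U_0(0,Z)=e^{-|Z|^2}$ belongs to $\mathcal S$. Likewise, the Duhamel inverse $\mathcal P_0^{-1}$, with zero data at $s=0$, preserves $\mathcal S$. Derivatives in $s$ are estimated from the equation. For

$$U=\sum_{j<J}(-\lambda^{-1/2}\mathcal P_0^{-1}\mathcal R)^jU_0$$

we have $(\mathcal P_0+\lambda^{-1/2}\mathcal R)U\in\lambda^{-J/2}\mathcal S$. Let $J$ tend to infinity sufficiently slowly with $\lambda$.

Finally, the cutoff in (13) differs from one only where $|Z|\ge\lambda^{1/6}/2$, so it contributes a negligible error. ∎

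Let $r(P)$ be the distance from $P\in Q$ to the set $\{(t,x_t):0\le t\le T_1\}$, and put $G=\{r<\lambda^{-1/8}\}$. By Lemma 1, all points of $G$ are good.

**Lemma 3.** *For each $P\in Q$ there is a real moderate function $v_P$ with $v_P(P)=1$ and the following properties.*

*i) If $P\in G$, then $\mathcal Pv_P$ is negligible, and $\|(\Delta_0+\lambda^2)^jv_P(0)\|=O(\lambda^{j+1})$ for every $j$.*

*ii) If $P\notin G$, then $\mathcal Pv_P$ is the sum of a negligible function and a moderate function supported in $\{r\le C\lambda^{-1/3}\}$.*

*Proof.* Let $P=(t_0,x)$. In both cases we cut (13) off in $s$ and transfer it to $Q$ by summing over the preimages under $\Psi$. There are $O(S)$ of these, and the operation commutes with $\mathcal P$. We then divide by the value at $P$ and take the real part. We must check the cutoff errors and bound that value from below.

i) Use the geodesic in the definition of a good point, and let $0\le\omega\le1$. Then

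$$E(s)\le\exp(-\eta s^2/16+C|s|).$$

So a cutoff on $S-1\le|s|\le S$ produces a negligible error.

The value at $P$ is $F(\omega)+O(\lambda^{-1/2+o(1)})$, where

$$F(\omega)=1+\sum_{j=1}^nc_je^{-\omega s_j},\qquad n\le CS,\qquad r_0\le|s_j|\le S.$$

The sum accounts for other passages of the beam through $x$, and the $c_j$ do not depend on $\omega$. Put $h=1/(n+S)$ and write $\prod_j(z-e^{-hs_j})=\sum_kd_kz^k$. Then

$$\sum_{k=0}^nd_kF(kh)=\prod_j(1-e^{-hs_j}),\qquad\sum_k|d_k|\le4^n.$$

Hence $|F(\omega)|\ge(CS)^{-CS}=\lambda^{-o(1)}$ for some $\omega=kh\in[0,1]$. We use this $\omega$.

The calculation (14), with $\partial_t$, $b$ and $c_0$ omitted, also shows that $\lambda^{-1}(\Delta_t+\lambda^2\kappa^2)$ preserves the class of cut-off functions $e^{i\lambda\varphi}EU$ with $U\in\mathcal S$. Since $\kappa(0)=1$, this gives the second assertion.

ii) Take a minimizing geodesic of $g(t_0)$ from $\gamma(-l)=x_{t_0}$ to $\gamma(0)=x$, and continue it to $s=S$. Here $C^{-1}\lambda^{-1/8}\le l\le C$. Choose $\omega=\log\lambda$. Then

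$$E\le\lambda^C\ \text{ on }[-l,0],\qquad E(s)\le\lambda^{-s/2}\ \text{ on }[0,S].$$

Cut off on $[-l,-l+\lambda^{-1/3}]$ and on $[S-1,S]$. The first cutoff gives a moderate error with the stated support. The second gives a negligible error.

Because the segment is minimizing, $x$ has no preimage in the support with $s<0$. Preimages with $s\ge r_0$ contribute $o(1)$. Thus the value at $P$ is $1+o(1)$. ∎

### 3.2 From approximate to exact solutions

The next lemma moves an error away from a set of very small measure.

**Lemma 4.** *There is a constant $C_1$ with the following property. Let $f$ and $\chi$ be real and moderate, with $0\le\chi\le1$ and $\operatorname{meas}\{\chi\ne1\}\le\lambda^{-2d}$. Then the solution of*

$$(\mathcal P+C_1\lambda^2\chi)z=-f,\qquad z(0)=0,$$

*is moderate. For every $\lambda$-Lipschitz function $\psi$ on $Q$,*

$$\|e^\psi z\|_{L^2(Q)}\le C\|e^\psi f\|_{L^2(Q)}.\tag{15}$$

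*In particular, $z$ is negligible if $f$ is.*

*Proof.* Put $w=e^\psi z$ and $B_t=\{x:\chi(t,x)\ne1\}$. In this proof, spatial norms refer to $g(t)$. The terms of order zero in the energy identity, apart from the damping, have coefficients $O(\lambda^2)$. For $C_1$ large we therefore have

$$\frac12\frac d{dt}\|w\|^2+\|w\|_{H^1}^2\le C_1\lambda^2\int_{B_t}w^2+\|e^\psi f\|\,\|w\|.$$

Hölder's inequality and the embedding $W^{1,1}\subset L^{d/(d-1)}$, applied to $w^2$, give

$$C_1\lambda^2\int_{B_t}w^2\le C\lambda^2|B_t|^{1/d}\|w\|\,\|w\|_{H^1}\le\|w\|_{H^1}^2+C\lambda^4|B_t|^{2/d}\|w\|^2.$$

Since $d\ge2$, Jensen's inequality gives $\int|B_t|^{2/d}dt\le C\lambda^{-4}$. Gronwall's lemma now proves (15).

For higher derivatives, regard $\lambda^2(\kappa^2-C_1\chi)z-f$ as the right-hand side of a parabolic equation whose coefficients do not depend on $\lambda$. The usual Sobolev energy estimates bound all spatial derivatives inductively by powers of $\lambda$. Time derivatives follow from the equation. ∎

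**Proposition 3.** *Let $c_0\in C^\infty(Q)$, $k\in\mathbb N$, $\delta>0$ and $t_1\in[0,T]$. For all sufficiently large $\lambda$ there are a real $V\in C^\infty(Q)$ with $\|V\|_{C^k}\le\lambda^{-k}$ and a real smooth solution $u$ of (2), with $c=c_0+V$, such that*

$$\|u(0)\|=1,\qquad\|u(0)\|_\beta\le(1+\delta)\lambda^\beta,\qquad\big|\lambda^{-2}\log\|u(t)\|+\tau(t)\big|\le\delta\quad(t=t_1,T).\tag{16}$$

*Proof.* By (11), we can fix $\eta$ so small that $|\int_0^t\kappa^2-\tau(t)|\le\delta/2$ on $[0,T_1]$ for large $\lambda$. Put $\rho=\lambda^{-3d}$.

*Step 1: random sums.* The functions $v_P$ have uniformly polynomial $C^1$ bounds. So there are polynomially many points $P_i\in G$ such that, at each point of $G$, some $v_{P_i}$ is at least $1/2$.

Put $v_1=\sum_i\xi_iv_{P_i}$, where the $\xi_i$ are independent and uniform on $[-1,1]$. Conditioning on all but one coefficient gives

$$\mathbf P\{|v_1(P)|\le\rho\}\le2\rho,\qquad P\in G.$$

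By Fubini's theorem and Markov's inequality, we can fix coefficients such that

$$\operatorname{meas}\big(G\cap\{|v_1|\le\rho\}\big)\le\tfrac13\lambda^{-2d},\qquad|v_1(t,x_t)|>\rho\quad(t=0,t_1,T).\tag{17}$$

The function $v_1$ is moderate, and $\mathcal Pv_1$ is negligible.

The same construction on $Q\setminus G$ gives a moderate function $v_2$ with

$$\operatorname{meas}\big(\{|v_2|\le\rho\}\setminus G\big)\le\tfrac13\lambda^{-2d}.\tag{18}$$

Here $\mathcal Pv_2-f$ is negligible for some moderate $f$ supported in $\{r\le C\lambda^{-1/3}\}$.

*Step 2: moving the source away from the zeros of $v_1$.* Choose a moderate cutoff $\zeta$, with values in $[0,1]$, supported in $G$ and equal to one on $\{r\le\lambda^{-1/8}/2\}$. Apply Lemma 4 to $f$ and

$$\chi=1-\zeta\,\chi_0(v_1/\rho).$$

This is permitted by (17). Estimate (15), with $\psi=\lambda(r-C\lambda^{-1/3})_+$, shows that $(1-\zeta)z$ is negligible. Put

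$$v_3=v_2+z,\qquad F=-C_1\lambda^2\zeta\,\big(1-\chi_0(v_1/\rho)\big)z.$$

Both functions are moderate, and $\mathcal Pv_3-F$ is negligible. The function $F$ is supported where $|v_1|\ge\rho/2$. On $Q\setminus G$, outside the set in (18), we have $|v_3|\ge\rho/2$.

*Step 3: a sum with a thin set of small values.* Let $K$ be a large fixed number. The functions $v_1,v_3,F$ do not depend on it. Put

$$v=v_1+\vartheta\lambda^{-K}v_3,\qquad\rho'=\rho^2\lambda^{-K},$$

where $\vartheta$ is uniform on $[0,1]$.

Where $|v_1|\ge\rho/2$, we have $|v|\ge\rho/3$. Where $|v_3|\ge\rho/2$, the probability that $|v|\le\rho'$ is at most $4\rho$. By (17), (18) and Fubini's theorem, we can fix $\vartheta$ so that

$$\operatorname{meas}\{|v|\le\rho'\}\le\lambda^{-2d}.$$

*Step 4: the potential.* The function $f'=\mathcal Pv-\vartheta\lambda^{-K}F$ is negligible. Apply Lemma 4 to $f'$ and $\chi'=1-\chi_0(v/\rho')$. The resulting function $z'$ is negligible, and $\tilde v=v+z'$ satisfies the exact equation

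$$\mathcal P\tilde v=\vartheta\lambda^{-K}F-C_1\lambda^2\chi'z'.$$

We have $|\tilde v|\ge\rho/4$ on the support of $F$, and $|\tilde v|\ge\rho'/4$ on the support of $\chi'$. Hence

$$V=\vartheta\lambda^{-K}\frac F{\tilde v}-C_1\lambda^2\frac{\chi'z'}{\tilde v},$$

extended by zero, is smooth and real, and $\mathcal P\tilde v=V\tilde v$.

The second term of $V$ is negligible. The $C^k$ norm of the first is $O(\lambda^{C_k-K})$, where $C_k$ does not depend on $K$. For $K$ large this gives the required bound on $V$.

*Step 5: frequency and decay.* By (17) and the polynomial $C^1$ bound,

$$\lambda^{-C}\le\|v_1(t)\|\le\lambda^C\qquad(t=0,t_1,T).$$

By Lemma 3, $\|(\Delta_0+\lambda^2)^jv_1(0)\|=O(\lambda^{j+C})$, with $C$ independent of $j$. Consequently, the part of $v_1(0)$ with eigenvalues above $\lambda^2+\lambda^{3/2}$ is negligible. Thus

$$\|v_1(0)\|_\beta\le(1+o(1))\lambda^\beta\|v_1(0)\|.$$

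For $K$ large these bounds pass to $\tilde v$. The function

$$u(t)=\exp\left(-\lambda^2\int_0^t\kappa^2\right)\frac{\tilde v(t)}{\|\tilde v(0)\|}$$

then satisfies (16). ∎

### 3.3 A lower bound for the minimax risk

The laws of $Y$ under $\theta$ and $-\theta$ have total variation distance at most $\|\mathcal O\theta\|/\varepsilon$. Also, $\|a-\theta\|^2+\|a+\theta\|^2\ge2\|\theta\|^2$ for every $a$. Integrating against the smaller of the two densities gives

$$r_\varepsilon(c)\ge\|\theta\|^2\big(1-\|\mathcal O\theta\|/\varepsilon\big),\qquad\theta\in\mathcal W_2^\beta(L).\tag{19}$$

**Proposition 4.** *Let $\mathcal U\subset C^\infty(Q)$ be open and nonempty, and let $j\in\mathbb N$. For every sufficiently small $\varepsilon$ there are $c\in\mathcal U$ and $\theta\in\mathcal W_2^\beta(L)$ such that*

$$\|\mathcal O\theta\|<\varepsilon/j,\qquad\|\theta\|^2\log^\beta(1/\varepsilon)>L\tau(T)^\beta-1/j.\tag{20}$$

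*Proof.* Take $c_0\in\mathcal U$. For some $k$, the set $\mathcal U$ contains all smooth functions sufficiently close to $c_0$ in $C^k$. Apply Proposition 3 with

$$\lambda^2=\frac{\log(1/\varepsilon)}{\tau(T)-2\delta},$$

and put $\theta=\sqrt L\,(1+\delta)^{-1}\lambda^{-\beta}u(0)$. Then $\theta\in\mathcal W_2^\beta(L)$. By (3) and (16), $\|\mathcal O\theta\|\le C\varepsilon e^{-\delta\lambda^2}$. The second inequality in (20) holds when $\delta$ is small. ∎

## 4 Asymptotic behaviour of the minimax risk

The following theorems hold in the setting of Section 1.1, for arbitrary smooth $g$ and $b$. The first two hold in both observation models and for all $\beta,L>0$.

**Theorem 1.** *Let $\mathcal C\subset C^\infty(Q)$ be bounded in the supremum norm and have nonempty interior in $C^\infty(Q)$. Then, as $\varepsilon\to0$,*

$$\sup_{c\in\mathcal C}r_\varepsilon(c)=(1+o(1))\,L\left(\frac{\tau(T)}{\log(1/\varepsilon)}\right)^\beta.$$

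*This bound is attained by linear estimators that do not depend on $\beta$ or $L$.*

*Proof.* On the Sobolev ball, $\|\theta-\Pi_\Lambda\theta\|^2\le L\Lambda^{-\beta}$. The upper bound follows from Proposition 2 when $\delta$ tends to zero sufficiently slowly. The lower bound follows from Proposition 4 and (19). ∎

**Theorem 2.** *For every $c\in C^\infty(Q)$,*

$$\limsup_{\varepsilon\to0}\ r_\varepsilon(c)\log^\beta(1/\varepsilon)\le L\,\tau(T)^\beta.$$

*Equality holds for all $c$ in a dense $G_\delta$ subset of $C^\infty(Q)$.*

*Proof.* The inequality follows from Theorem 1.

Let $\mathcal U_j$ be the set of potentials for which (20) holds with some $\varepsilon<1/j$ and some $\theta\in\mathcal W_2^\beta(L)$. It is open, because $\mathcal O\theta$ depends continuously on $c$. It is dense by Proposition 4. By Baire's theorem, $\bigcap_j\mathcal U_j$ is a dense $G_\delta$ set, and (19) gives equality on it. ∎

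The effective time also determines deterministic stability at intermediate times.

**Theorem 3.** *For $0<t<T$ and $\alpha>0$, consider the estimate*

$$\|u(t)\|\le C\,\|u(0)\|^{1-\alpha}\,\|u(T)\|^\alpha\quad\text{for all nonzero solutions of (2)}.\tag{21}$$

*i) If $\alpha<\tau(t)/\tau(T)$, then (21) holds for every smooth $c$. The constant depends on $c$ only through a bound for $\sup|c|$.*

*ii) There is a dense $G_\delta$ set of potentials in $C^\infty(Q)$ for which (21) fails for every $t\in(0,T)$, every $\alpha>\tau(t)/\tau(T)$ and every $C$.*

*Proof.* By the energy inequality, (21) remains valid, with another constant, when $\alpha$ is decreased or $t$ is increased.

i) Take $\nu>m$ as in Section 2. The function $N/\kappa^2$ is the sum of a nonincreasing function and a uniformly bounded one. Hence

$$\int_0^tN\ge\frac{\tau_\nu(t)}{\tau_\nu(T)}\int_0^TN-C.$$

By (5), this gives (21) with $\alpha=\tau_\nu(t)/\tau_\nu(T)$. That ratio can be made arbitrarily close to $\tau(t)/\tau(T)$.

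ii) Fix rational $t$ and $\alpha$ with $\alpha>\tau(t)/\tau(T)$, and an integer $C$. The potentials for which some solution violates (21) form an open set. This set is dense by Proposition 3, applied with $t_1=t$ and $(1+\alpha)\delta<\alpha\tau(T)-\tau(t)$.

Intersect these countably many sets. The observation at the start of the proof and the continuity of $\tau$ extend the conclusion to all $t$ and $\alpha$. ∎

We now evaluate the effective time in two cases.

**Flat tori.** On the two-dimensional torus, let $b=0$ and

$$\Delta_t=e^{a(t)}\partial_1^2+e^{-a(t)}\partial_2^2,\qquad a(0)=0.$$

The function $q_t$ is constant along geodesics, and $m=|a'|$. Thus

$$\tau(T)=\int_0^T\exp\left(\int_0^t|a'(s)|\,ds\right)dt.$$

For $c=0$ the problem is diagonal in the Fourier basis. The projection estimator and (19) then give (1) with $T$ replaced by $\max_\pm\int_0^Te^{\pm a(t)}dt$.

If $a$ is small and oscillates rapidly, this last quantity is close to $T$, whereas $\tau(T)$ can be as large as we please. By Theorem 2, the larger constant occurs as the upper limit for arbitrarily small smooth potentials. So the constant obtained by separation of variables can be unstable under such perturbations.

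**Negative curvature.** Suppose that every $g(t)$ has negative sectional curvature. Let $l_t(\gamma)$ be the length of the closed geodesic in the nontrivial free homotopy class $\gamma$. By the first variation formula, the mean of $q_t$ on this geodesic is $-2\,\partial_t\log l_t(\gamma)$. Measures carried by closed geodesics are dense in $\mathcal M_t$ (Sigmund, 1972). Hence

$$m(t)=2\sup_\gamma\big(-\partial_t\log l_t(\gamma)\big).$$

For hyperbolic surfaces, the supremum is Thurston's (1986) asymmetric norm of $-\partial_tg$. Therefore

$$\tau(T)=\int_0^Te^{2\mathcal L(t)}\,dt,$$

where $\mathcal L(t)$ is the Thurston length of the path of metrics, traversed from $g(t)$ back to $g(0)$.

**Remark.** For an individual potential, Theorem 2 concerns only the upper limit. We do not determine the lower limit, or the behaviour for a random potential. Manifolds with boundary and second order terms of the risk are also not treated.
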